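# Exact convergence rate of the randomized subspace gradient method under a non-smooth polyhedral constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nozawa, Poirion and Takeda gave an $O(\varepsilon^{-2})$ iteration bound for their randomized subspace gradient method under smooth constraints and left its rate under non-smooth constraints open. We determine this rate for one polyhedral constraint in $\mathbb R^n$, such as $\|x\|_1\le 1$, when the method is run with a descent safeguard and no stopping test. We assume a smooth convex objective with quadratic growth, strict complementarity, and sufficiently small activity and multiplier tolerances. Let $d\ge2$ be the subspace dimension. Let $p$ be the dimension of the subdifferential of the constraint at the solution, which for the $l_1$ ball is the number of zero entries. If $1\le p\le n-2$ and $p+d\ge4$, then the method converges almost surely from every feasible non-optimal point, and it needs $\Theta(\varepsilon^{-(p+d-2)})$ iterations in expectation to come within distance $\varepsilon$ of the solution. The deterministic version, by contrast, is trapped for an open set of initial points. Randomization thus restores convergence, but each zero of the solution and each dimension of the subspace costs a power of $\varepsilon$.

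## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad \text{s.t.}\quad g(x):=\max_{v\in V}v^\top x-1\le 0, \tag{1}$$

where $f$ is smooth and $V$ is the set of facet normals of a polytope $\mathcal C=\{x\mid g(x)\le0\}$. The choice $V=\{-1,1\}^n$ gives the $l_1$ ball used in sparse estimation. It has too many facets to list, so it is natural to hand it to a solver as a single non-smooth constraint.

Nozawa, Poirion and Takeda [1] combined stochastic subspace descent [2] with gradient projection [3]. Their method for nonlinear constraints, RSG-NC, updates

$$x_{k+1}=x_k+\alpha_kM_kz_k,$$

where $M_k$ is an $n\times d$ Gaussian matrix and $z_k$ is computed from sketched gradients. For smooth constraints, their iteration bound is of order $\varepsilon^{-2}$ in the accuracy. They also ran RSG-NC under an $l_1$ constraint, outside their theory. The deterministic version ($M_k=I$) stalled at the boundary and the randomized version did not. Their paper ends by asking for the convergence rate under non-smooth constraints.

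Stalling of deterministic gradient steps at corners and kinks is classical; see Wolfe [4] and Asl and Overton [5]. Gradient sampling [6] avoids it by combining gradients from several points, whereas RSG-NC sees one gradient of $g$ per iteration. Later random subspace methods use projections onto the feasible set [7] or assume smooth constraints [8]. The closest results that we know concern optimization over an entire random section. Cartis, Massart and Otemissov [9] use conic integral geometry to estimate the probability that a section contains an approximate minimizer. Poirion, Pokutta and Takeda [10] point out that a random section can miss the narrow descent cone at a corner, and their main results assume geometry that excludes this. We use the same narrow-cone idea, together with the standard splitting of a non-smooth function into smooth and sharp directions [11, 12]. To our knowledge, neither convergence nor a rate was known for RSG-NC on (1).

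We answer the question of [1] for problem (1). Let $p=\dim\partial g(x^*)$ at the solution $x^*$, and put

$$q:=p+d-2 .$$

We assume that $f$ is convex with quadratic growth, that strict complementarity holds, that $1\le p\le n-2$, $d\ge2$ and $q\ge2$, and that two tolerances of the method are small. We add a descent condition to the line search and remove the stopping test. Then, from every feasible $x_0\neq x^*$, the iterates converge almost surely, and

$$\|x_k-x^*\|\asymp k^{-1/q},\qquad f(x_k)-f(x^*)\asymp k^{-2/q}$$

in probability (Theorems 1 and 2). The lower bound holds on every such instance, with constants that depend on the instance and on $d$. For example, take $n\ge4$ and $f(x)=\frac12\|x-(1,1,0,\dots,0)\|^2$ on the $l_1$ ball, and start at the origin. Reaching accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-(n+d-4)})$ iterations in expectation.

The exponent grows with $d$ for the following reason. Near $x^*$, a long feasible step is possible only when the sketch makes $\nabla f$ and $\nabla g$ look almost parallel, although they are not. Such a step requires a failure of the Johnson–Lindenstrauss property on which the analysis in [1] rests. Sketches that always have this property, including $M_k=I$, can be trapped (Proposition 7). Finally, no other way of combining the two sketched gradients or of choosing descent step sizes lowers the exponent in the worst case over initial points (Proposition 8).

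## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_{\min}$ for the smallest singular value, $\Pi_S$ for the orthogonal projection onto a subspace $S$, and $\hat y=y/\|y\|$. Let

$$V^*=\{v\in V\mid v^\top x^*=1\},\qquad N=\operatorname{span}V^*,\qquad T=N^\perp .$$

Then $\partial g(x^*)=\operatorname{conv}V^*$ and $\dim N=p+1$. For $x\in\mathcal C$, define

$$\Delta(x)=f(x)-f(x^*),\qquad r(x)=\|x-x^*\|,\qquad H(x)=\nabla f(x^*)^\top(x-x^*).$$

We omit the argument when it is clear and write $\Delta_k,r_k,H_k$ for the values at $x_k$. The iterate following $x$ is $x^+$, and $\xi=x^+-x$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f,V,n,d$ and the parameters of the method, but not on $x$, $k$ or $\varepsilon$. Any further dependence is shown by a subscript.

### 2.2 Key lemma

We will need the following standard facts about the sketch of two vectors.

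**Lemma 1.** *Let $M\in\mathbb R^{n\times d}$, $d\ge2$, have independent $\mathcal N(0,n^{-2})$ entries. Let $W=\operatorname{span}(y_1,y_2)$, $a=M^\top y_1$ and $b=M^\top y_2$.*

*(i) If the unit vector $\hat z$ is a function of $(a,b)$, then $\Pi_{W^\perp}M\hat z$ is independent of $(a,b)$ and has the law $\mathcal N(0,n^{-2}I)$ on $W^\perp$.*

*(ii) Suppose that the singular values of $[y_1,y_2]$ lie in $[c,C]$. Then the density of $(a,b)$ is bounded below on each bounded set, uniformly in $y_1,y_2$, and*

$$\mathrm{Prob}[\sigma_{\min}([a,b])\le t]\le Ct^{d-1}\qquad(t>0).$$

*Proof.* The restrictions of $M^\top$ to $W$ and to $W^\perp$ are independent, which gives (i). The rows of $[a,b]$ are independent Gaussian vectors with covariance $n^{-2}[y_1,y_2]^\top[y_1,y_2]$, which gives the density bound. Lastly,

$$\sigma_{\min}([a,b])^{-2}\le\operatorname{tr}\big(([a,b]^\top[a,b])^{-1}\big)=\operatorname{dist}(a,\mathbb Rb)^{-2}+\operatorname{dist}(b,\mathbb Ra)^{-2}.$$

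Here $\operatorname{dist}(b,\mathbb Ra)$ is $n^{-1}\operatorname{dist}(y_2,\mathbb Ry_1)$ times a $\chi$ variable with $d-1$ degrees of freedom, and similarly for the other distance. ∎

## 3 Algorithm for a non-smooth inequality constraint

### 3.1 Outline of the algorithm: RSG-NC

Let $v(x)\in V$ attain the maximum in (1), with ties broken by a fixed order. It equals $\nabla g(x)$ wherever $g$ is differentiable. With one constraint, the parameter $\mu_k$ prescribed in [1] equals $1/2$, and the method takes the following form. Here $L$ is a Lipschitz constant of $\nabla f$.

> **Algorithm 1** (RSG-NC for problem (1))
>
> INPUT: $x_0\in\mathcal C$, $d\ge2$, $h,\varepsilon_0,\varepsilon_2,\delta_1>0$, $\beta\in(0,1)$. For $k=0,1,2,\dots$:
>
> 1. Draw a new $M_k$ as in Lemma 1. Set $v=v(x_k)$, $a=M_k^\top v$ and $b=M_k^\top\nabla f(x_k)$.
> 2. If $-g(x_k)>\varepsilon_0\|v\|$, the constraint is *inactive*; set $z_k=-b$. Otherwise it is *active*; set
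> $$z_k=-b+\frac{(2\hat a-\hat b)^\top b}{(2\hat a-\hat b)^\top a}\,a. \tag{2}$$
> If the constraint is active, $\|z_k\|<\delta_1$ and $a^\top b>\varepsilon_2\|a\|^2$, replace $z_k$ by
> $$z_k=-\frac{\varepsilon_2d}{n}\frac{a}{\|a\|^2}. \tag{3}$$
> 3. Set $u_k=M_kz_k$ and $x_{k+1}=x_k+\alpha_ku_k$, where $\alpha_k$ is the largest $\alpha\in\{h,h\beta,h\beta^2,\dots\}\cup\{0\}$ with
> $$x_k+\alpha u_k\in\mathcal C\qquad\text{and}\qquad 2L\alpha\|u_k\|^2\le-\nabla f(x_k)^\top u_k. \tag{4}$$

**Differences from [1].** We have removed the stopping test. It only truncates the sequence, so our lower bounds apply with it as well. We have also added the second condition in (4). The step sizes in the proof of [1, Theorem 2] satisfy this condition on the high-probability events used there. We enforce it because we follow the method for infinitely many iterations.

**Update of iterates.** Let $\vartheta$ be the angle between $a$ and $-b$. The vector (2) equals $-\|b\|\big(\hat b+\frac{1+2\cos\vartheta}{2+\cos\vartheta}\hat a\big)$, and its norm is $\|b\|\sin\vartheta\,\frac{\sqrt{5+4\cos\vartheta}}{2+\cos\vartheta}$. If $\sin\vartheta\ne0$, it therefore satisfies

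$$b^\top\hat z=-2\|b\|\psi,\qquad a^\top\hat z=-\|a\|\psi,\qquad \|z\|\ge\tfrac12|b^\top\hat z|,\qquad \psi:=\frac{\sin\vartheta}{\sqrt{5+4\cos\vartheta}}. \tag{5}$$

Note that $b^\top\hat z=\nabla f(x)^\top M\hat z$ and $a^\top\hat z=v^\top M\hat z$. All three choices of $z$ give $\nabla f(x)^\top u\le0$.

The values of $\alpha\ge0$ that satisfy (4) form an interval. If it contains $\bar\alpha$, then $\alpha_k\ge\min(h,\beta\bar\alpha)$. By (4) and $L$-smoothness,

$$f(x)-f(x^+)\ \ge\ -\tfrac34\nabla f(x)^\top\xi\ \ge\ \tfrac32L\|\xi\|^2. \tag{6}$$

### 3.2 Decrease in objective value

The following two assumptions are in force for the rest of the paper.

**Assumption 1.**

(i) $f$ is convex and $L$-smooth, and $\Delta(x)\ge\frac\mu2r(x)^2$ on $\mathcal C$ for some $\mu>0$.

(ii) $-\nabla f(x^*)=\sum_{v\in V^*}\lambda_vv$ for some $\lambda_v>0$ (strict complementarity).

(iii) $1\le p\le n-2$ and $q=p+d-2\ge2$.

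For the $l_1$ ball, (ii) says that $|\partial_if(x^*)|<\|\nabla f(x^*)\|_\infty$ whenever $x_i^*=0$. Put $\Lambda=\sum_v\lambda_v$. Since $\nabla f(x^*)^\top x^*=-\Lambda<0$ and the minimizer is unique, $\nabla f$ does not vanish on $\mathcal C$.

**Assumption 2.** There is no pair $x\in\mathcal C$, $v\in V$ with $v^\top x-1=g(x)\ge-\varepsilon_0\|v\|$ and $\nabla f(x)=tv$ for some $t\le\varepsilon_2$.

This excludes points that are stationary only because of the tolerances. Remark 1 shows that it holds whenever $\varepsilon_0$ and $\varepsilon_2$ are small enough.

**Lemma 2.** *On $\mathcal C$ we have*

$$0\le H\le\Delta\le H+\tfrac L2r^2,\qquad \Delta\le Cr,\qquad\|\Pi_N(x-x^*)\|\le CH,\qquad\|\Pi_T\nabla f(x)\|\le Lr. \tag{7}$$

*Moreover, there is $\Delta_*\in(0,1/2]$ such that the following hold whenever $x\in\mathcal C$ and $\Delta(x)\le\Delta_*$:*

- *the constraint is active, and every maximizer $v$ in (1) belongs to $V^*$;*
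- *the singular values of $[v,\nabla f(x)]$ lie in $[c,C]$;*
- *the inequalities indexed by $V\setminus V^*$ hold on the ball of radius $c$ about $x$.*

*Proof.* We have $H(x)=\sum_{v\in V^*}\lambda_v(1-v^\top x)$, and each term is nonnegative. As $V^*$ spans $N$, this bounds $\Pi_N(x-x^*)$. The rest of (7) follows from convexity, smoothness and $\nabla f(x^*)\in N$.

Suppose that $-\nabla f(x^*)=tv$ with $v\in V^*$. The inner product with $x^*$ gives $t=\Lambda$. Then $v$ is a convex combination, with positive weights, of the at least two elements of $V^*$. This is impossible, because a facet normal is a vertex of $\operatorname{conv}V$. Hence $\nabla f(x^*)$ and $v$ are linearly independent. The three properties now follow by continuity. ∎

We call $x\in\mathcal C$ *local* if $0<\Delta(x)\le\Delta_*$, and we will decrease $\Delta_*$ finitely many times. At a local point, put $v=v(x)$ and $W=\operatorname{span}(v,\nabla f(x))$. Then

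$$\|\Pi_Wy\|\le C\big(|v^\top y|+|\nabla f(x)^\top y|\big)\qquad\text{for all }y\in\mathbb R^n. \tag{8}$$

If $x_0\ne x^*$, then almost surely no iterate equals $x^*$. Indeed, $n\ge3$, so by Lemma 1(i) the law of $u_k$ has no atom except possibly at $0$, and $\alpha_k$ takes countably many values. In particular, by (6), the iterates that follow a local point are almost surely local.

**Remark 1.** Suppose that a pair $(x,v)$ violates Assumption 2. Since $|t|\ge\min_{\mathcal C}\|\nabla f\|/\max_V\|v\|$, we have $t<0$ if $\varepsilon_2$ is small. Then

$$\Delta(x)\le|t|\,v^\top(x^*-x)\le|t|\,(-g(x))\le\varepsilon_0\max_{\mathcal C}\|\nabla f\|.$$

For small $\varepsilon_0$, this puts $x$ in a fixed neighborhood of $x^*$ on which $v$ and $\nabla f(x)$ are independent, a contradiction.

The next proposition bounds from below the probability that the algorithm imitates a prescribed step $w$.

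**Proposition 1.** *For every $B\ge1$ there is $c_B>0$ with the following property. Let $x$ be local, and let $w\in\mathbb R^n$ and $\delta>0$ satisfy*

$$\nabla f(x)^\top w\le-\delta,\qquad v^\top w\le-\delta,\qquad v'^\top(x+w)\le1-\delta\quad(v'\in V^*), \tag{9}$$

$$\|\Pi_Nw\|\le B\delta,\qquad\|w\|\,(r+\|w\|)\le B\delta. \tag{10}$$

*Then, with probability at least $c_B(\delta/\|w\|)^q$, we have $\|\xi\|\ge c_B\|w\|$ and $-\nabla f(x)^\top\xi\ge c_B\delta$.*

*Proof.* Put $t=\delta/\|w\|$. By (7), (9) and (10),

$$t\le C,\qquad r\le Bt,\qquad\|w\|\le Bt,\qquad -v^\top\hat w,\ -\nabla f(x)^\top\hat w\in[t,C_Bt].$$

Let $e=M\hat z-\hat w$. Fix $\eta\in(0,1/2]$, to be chosen below.

First we control $\Pi_We$. Put $\vartheta_0=ct$, with $c$ so small that $\vartheta_0\le1/2$. Let $\mathcal E_1$ be the event

$$\vartheta\in[\vartheta_0,2\vartheta_0],\qquad\big|\,\|a\|\psi+v^\top\hat w\,\big|\le\eta t,\qquad\big|\,2\|b\|\psi+\nabla f(x)^\top\hat w\,\big|\le\eta t .$$

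On $\mathcal E_1$ we have $a^\top b<0$, so direction (2) is used. By (5) and (8),

$$|v^\top e|\le\eta t,\qquad|\nabla f(x)^\top e|\le\eta t,\qquad\|\Pi_We\|\le C\eta t.$$

For each $\vartheta\in[\vartheta_0,2\vartheta_0]$ we have $ct\le\psi\le Ct$. Thus $\mathcal E_1$ allows $\|a\|$ and $\|b\|$ to range over intervals of length at least $c\eta$ inside $[c,C_B]$. Polar coordinates and Lemma 1(ii) give

$$\mathrm{Prob}[\mathcal E_1]\ge c_{B,\eta}\int_{\vartheta_0}^{2\vartheta_0}\sin^{d-2}\vartheta\,\mathrm d\vartheta\ge c_{B,\eta}\,t^{d-1}.$$

Next we control $\Pi_{W^\perp}e$. For $y\in T$, (7) and (8) give $\|\Pi_Wy\|\le Cr\|y\|$, which is at most $\|y\|/2$ if $\Delta_*$ is small. Hence $T'=\Pi_{W^\perp}T$ has dimension $n-p-1$, and

$$\|\Pi_Ny'\|\le Cr\|y'\|\le C_Bt\|y'\|\qquad(y'\in T').$$

The orthogonal complement $S$ of $T'$ in $W^\perp$ has dimension $p-1$. By Lemma 1(i), the event

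$$\mathcal E_2=\{\|\Pi_{T'}e\|\le\eta,\ \|\Pi_Se\|\le\eta t\}$$

has conditional probability at least $c_\eta t^{p-1}$ given $(a,b)$.

So $\mathcal E_1\cap\mathcal E_2$ has probability at least $c_{B,\eta}t^q$. On it, $\|e\|\le C\eta$ and $\|\Pi_Ne\|\le C_B\eta t$. Choose $\eta$, depending on $B$, so that $\|e\|\le1/2$ and $|v'^\top e|\le t/2$ for all $v'\in V^*$. Then

$$\tfrac12\le\|M\hat z\|\le\tfrac32,\qquad\nabla f(x)^\top M\hat z\le-t/2,\qquad v'^\top(x+\|w\|M\hat z)\le1\quad(v'\in V^*).$$

Consider a step $\theta M\hat z$ with $\theta\ge0$. It is feasible for $\theta\le c_B\|w\|$, by convexity, Lemma 2 and $\|w\|\le CB$. It satisfies the second condition in (4) for $\theta\le t/(9L)$. The first trial value is $\theta=h\|z\|\ge ht/4$ by (5). Since $t\ge\|w\|/B$, the accepted value satisfies $\theta\ge c_B\|w\|$. Both conclusions follow. ∎

**Lemma 3.** *If $x$ is local and $H>0$, there is $w_N\in N$ with $\|w_N\|\le CH$ that satisfies (9) with $\delta=cH$.*

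*Proof.* Let $n_0=\Pi_Nx^*$. Then $v'^\top n_0=1$ for $v'\in V^*$, and $\nabla f(x^*)^\top n_0=-\Lambda$. Let $s=-g(x)$.

If $s\le H/(4\Lambda)$, take $w_N=-\Pi_N(x-x^*)-\frac H{2\Lambda}n_0$. Then

$$v'^\top(x+w_N)=1-\frac H{2\Lambda},\qquad v^\top w_N=s-\frac H{2\Lambda}\le-\frac H{4\Lambda},\qquad\nabla f(x^*)^\top w_N=-\frac H2 .$$

If $s>H/(4\Lambda)$, let $w_1\in\operatorname{span}(v,\nabla f(x^*))\subseteq N$ solve $v^\top w_1=\nabla f(x^*)^\top w_1=-1$. Take $w_N=cHw_1$, with $c$ so small that $|v'^\top w_N|\le H/(8\Lambda)$ for all $v'\in V^*$.

In both cases, replacing $\nabla f(x^*)$ by $\nabla f(x)$ changes the inner product with $w_N$ by at most $CrH$. This is absorbed if $\Delta_*$ is small. ∎

The vector $w_N$ also satisfies (10) with a constant $B$, and $\delta/\|w_N\|\ge c$. Proposition 1 therefore gives, at every local point,

$$\mathrm{Prob}[-\nabla f(x)^\top\xi\ge cH]\ge c. \tag{11}$$

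**Proposition 2.** *If $x$ is local, then $\Delta(x^+)\le(1-c)\Delta(x)$ with probability at least $c\,\Delta(x)^{q/2}$.*

*Proof.* Fix a small constant $\eta>0$. If $H\ge\eta\Delta$, the claim follows from (11) and (6). Otherwise let $U=\max_{\mathcal C}\|\nabla f\|$ and

$$w=-\Pi_T(x-x^*)-\frac{\Delta}{4U\|n_0\|}\,n_0 .$$

For every $v'\in V^*$ we have $v'^\top w=-\Delta/(4U\|n_0\|)$. By convexity and (7),

$$\nabla f(x)^\top w\le-\Delta+U\|\Pi_N(x-x^*)\|+\Delta/4\le-\Delta/2$$

if $\eta$ is small. Also, $r$ and $\|w\|$ are at most $C\sqrt\Delta$. Thus (9) and (10) hold with $\delta=c\Delta$ and a constant $B$, and $\delta/\|w\|\ge c\sqrt\Delta$. Apply Proposition 1 and (6). ∎

**Proposition 3.** *If $x\in\mathcal C$ and $\Delta(x)\ge\Delta_*$, then $f(x)-f(x^+)\ge c$ with probability at least $c$.*

*Proof.* Consider triples consisting of such a point $x$, a maximizer $v$ at $x$, and a mode. The mode may be "inactive" if $-g(x)\ge\varepsilon_0\|v\|$ and "active" if $-g(x)\le\varepsilon_0\|v\|$. These triples form a compact set.

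For each triple we will find a matrix $M_0$ such that $u$ is continuous in $(x,M)$ near $(x,M_0)$ and, at $(x,M_0)$,

$$\nabla f(x)^\top u<0,\qquad v'^\top u<0\quad\text{for all }v'\in V\text{ with }v'^\top x=1. \tag{12}$$

For nearby feasible points and nearby matrices, (4) then holds for all $\alpha$ below a fixed positive number, and (6) gives a fixed decrease. A neighborhood of $M_0$ has positive probability, so compactness will finish the proof.

First we choose a vector $w$ that satisfies (12) in place of $u$ and, in the active mode, also $v^\top w<0$. If $g(x)=0$, take $w=(1-\eta)x^*-x$ with small $\eta>0$. If $g(x)<0$, take $w=-\nabla f(x)$ in the inactive mode and $w=-\nabla f(x)/\|\nabla f(x)\|-\hat v$ in the active mode. The last choice works because, by Assumption 2, $\nabla f(x)$ is not a negative multiple of $v$.

It remains to make $u$ a positive multiple of $w$. There are three cases.

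- *Inactive mode.* Take $M_0=[w,0,\dots,0]$.
- *Active mode with $\nabla f(x)=tv$.* Here $t>\varepsilon_2$ by Assumption 2. With the same $M_0$, the vector (2) vanishes and $a^\top b>\varepsilon_2\|a\|^2$. So (3) is used in a whole neighborhood, and $u$ is a positive multiple of $-(v^\top w)w$.
- *Active mode with $v,\nabla f(x)$ independent.* Choose $a,b$ with $\vartheta=\pi/4$, $\|a\|\psi=-v^\top w$ and $2\|b\|\psi=-\nabla f(x)^\top w$. Let $z$ be given by (2). Define $M_0^\top v=a$, $M_0^\top\nabla f(x)=b$, and $M_0^\top y=(w^\top y)\hat z$ for $y$ orthogonal to $v$ and $\nabla f(x)$. Then $M_0\hat z=w$ by (5). Since $a^\top b<0$, (2) is used in a whole neighborhood. ∎

### 3.3 Global convergence

**Theorem 1.** *Under Assumptions 1 and 2, for every $x_0\in\mathcal C$ and $\varepsilon\in(0,1]$, Algorithm 1 satisfies*

$$\mathbb E\big[\min\{k\mid f(x_k)-f(x^*)\le\varepsilon^2\}\big]\le C\varepsilon^{-q}.$$

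*In particular, $x_k\to x^*$ almost surely.*

*Proof.* The sequence $\Delta_k$ is nonincreasing. By Proposition 3, it falls below $\Delta_*$ after at most $C$ iterations in expectation. Let $c$ be the constant of Proposition 2, and put $D_j=(1-c)^j\Delta_*$. The expected number of iterations with $\Delta_k\in(D_{j+1},D_j]$ is at most $CD_j^{-q/2}$. Summing over all $j$ with $D_j>\varepsilon^2$ gives the bound. Convergence follows from monotonicity and quadratic growth. ∎

## 4 Lower bound for a non-smooth inequality constraint

We now show that the exponent in Theorem 1 is exact. Ordinary steps have length of order at most $H$, and they make $H$ decay geometrically. Their total length is thus of order $\Delta$, whereas the distance to be covered is of order $\sqrt\Delta$. Longer steps occur with probability $O(r^q)$. To treat an arbitrary initial point, we must also exclude trajectories that approach $x^*$ with $r$ much smaller than $\sqrt\Delta$.

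### 4.1 Feasibility

The first estimate does not use the particular form of (2)–(4).

**Proposition 4.** *Let $x$ be local, and let $\hat z\in\operatorname{span}(a,b)$ be a unit vector that is a function of $(a,b)$. Let $\xi$ be any random multiple of $M\hat z$ with $x+\xi\in\mathcal C$ and $f(x+\xi)\le f(x)$. Then, for all $\tau>0$,*

$$\mathrm{Prob}[\|\xi\|>\tau]\le C\,(H/\tau+r)^q .$$

*Proof.* Convexity gives $\nabla f(x)^\top\xi\le0$, and smoothness gives

$$H(x+\xi)\le H(x)+\nabla f(x)^\top\xi+Lr\|\xi\|. \tag{13}$$

Applying (7) at $x$ and at $x+\xi$, we get $\|\Pi_N\xi\|\le C(H+r\|\xi\|)$. Put $y=M\hat z$. Then $\|\xi\|>\tau$ implies

$$\|\Pi_Ny\|\le t\|y\|,\qquad t:=C(H/\tau+r)\ge r. \tag{14}$$

It suffices to show that (14) has probability at most $Ct^q$, and we may assume that $t$ is small.

Choose a subspace $N'\subseteq N\cap W^\perp$ of dimension $p-1$. Let $Y$ be the norm of the projection of $y$ onto $(W\oplus N')^\perp$. By Lemma 1(i), the three objects $(a,b)$, $\Pi_{N'}y$ and $Y$ are independent.

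On the event (14), (7) shows that $|v^\top y|$, $|\nabla f(x)^\top y|$ and $\|\Pi_{N'}y\|$ are all at most $Ct\|y\|$. By (8) and the smallness of $t$, it follows that $\|y\|\le2Y$. Since $\hat z\in\operatorname{span}(a,b)$, we obtain

$$\sigma_{\min}([a,b])\le\|(a^\top\hat z,b^\top\hat z)\|\le CtY,\qquad\|\Pi_{N'}y\|\le CtY .$$

By Lemma 1, given $Y$, these inequalities have probability at most $C(tY)^{d-1}(tY)^{p-1}=Ct^qY^q$. Finally, $\mathbb E[Y^q]\le C$. ∎

**Proposition 5.** *If $x_0$ is local, then for every $K\ge1$ Algorithm 1 satisfies*

$$\mathbb E[H_K]\le(1-c)^K\Delta_0+C\Delta_0^{(q+2)/2},\qquad\mathbb E\sum_{k<K}\|x_{k+1}-x_k\|\le C\big(\Delta_0+K\Delta_0^{(q+1)/2}\big).$$

*Proof.* Consider one step from a local point. Both $r$ and, by (6), $\|\xi\|$ are at most $C\sqrt\Delta$. Integrating Proposition 4 over $H\le\tau\le C\sqrt\Delta$ and using $q\ge2$, we find

$$\mathbb E\|\xi\|\le C\big(H+\Delta^{(q+1)/2}\big). \tag{15}$$

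Now take expectations in (13). Since $\nabla f(x)^\top\xi\le0$ always, (11) and (15) give

$$\mathbb E[H(x^+)]\le(1-c)H+C\sqrt\Delta\,\big(H+\Delta^{(q+1)/2}\big)\le(1-c/2)H+C\Delta^{(q+2)/2},$$

after decreasing $\Delta_*$. Iterating this inequality, with $H_0\le\Delta_0$ and $\Delta_k\le\Delta_0$, proves the first bound. Inserting that bound in (15) and summing proves the second. ∎

### 4.2 Distance to the optimal solution

Call a local point *settled* if $\Delta\le0.54\,Lr^2$.

**Lemma 4.** *For each local $x_0$ there is an integer $K=K(x_0)\ge1$ such that, with probability at least $1-C\Delta_0/r_0$, the point $x_K$ is settled and $\|x_k-x_0\|\le r_0/20$ for all $k\le K$.*

*Proof.* Let $K$ be the least integer with $(1-c)^K\le\Delta_0$, where $c$ is from Proposition 5. Then $K\le C\log(1/\Delta_0)$. As $q\ge2$, we have $\mathbb E[H_K]\le C\Delta_0^2$, and the expected length of the path is at most $C\Delta_0$.

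By Markov's inequality, the path is shorter than $r_0/20$ and $H_K\le0.04L(0.95r_0)^2$, except with probability $C\Delta_0/r_0+C(\Delta_0/r_0)^2$. This probability is at most $C\Delta_0/r_0$ by (7). Outside the exceptional event, $\Delta_K\le H_K+\frac L2r_K^2\le0.54Lr_K^2$. ∎

Fix $A_0$ such that Lemma 4 succeeds with probability at least $1/2$ whenever $r_0\ge A_0\Delta_0$.

**Lemma 5.** *If $\Delta(x)>0$ is small enough and $r(x)<A_0\Delta(x)$, then $r(x^+)\ge A_0\Delta(x^+)$ with probability at least $c$.*

*Proof.* By (7), $\Delta\le H+\frac L2A_0^2\Delta^2$, so $\Delta\le2H$ for small $\Delta$. Since $p\le n-2$, there is a unit vector $y\in T$. For $A\ge1$, put $w=w_N+AHy$, with $w_N$ from Lemma 3.

Adding $AHy$ does not change inner products with $V^*$, and it changes $\nabla f(x)^\top w$ by at most $LrAH$. Also, $AH\le\|w\|\le CAH$ and $H\le Cr$. So, if $A^2r$ is below a small constant, (9) and (10) hold with $\delta=cH$ and with $B$ independent of $A$. Proposition 1 then gives $\|\xi\|\ge c_1AH$ with probability at least $cA^{-q}$, where $c_1$ does not depend on $A$.

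Fix $A=\max(1,4A_0/c_1)$, and require $\Delta$ to be small enough for this $A$. On the event above, $\|\xi\|\ge2A_0\Delta$. Hence $r(x^+)\ge A_0\Delta\ge A_0\Delta(x^+)$. ∎

**Proposition 6.** *Let $x_0\in\mathcal C\setminus\{x^*\}$. Almost surely there are times $\tau_0<\tau_1<\cdots$ at which the iterate is settled and such that, with $\rho_j=r_{\tau_j}$,*

$$\rho_{j+1}\le0.95\rho_j,\qquad r_k\ge\rho_j/4\quad(\tau_j\le k\le\tau_{j+1}). \tag{16}$$

*Proof.* Suppose that $x_{\tau_j}$ is settled. By (6), every later step satisfies $\frac32L\|\xi\|^2\le0.54L\rho_j^2$, that is, $\|\xi\|\le0.6\rho_j$.

Let $\tau'$ be the first later time with $r_{\tau'}\le0.9\rho_j$. It is finite by Theorem 1. The bound on the steps gives $r_{\tau'}\ge0.3\rho_j$, so $\Delta_{\tau'}/r_{\tau'}\le2L\rho_j$. Set $\tau_{j+1}=\tau'+K(x_{\tau'})$. By Lemma 4 and the strong Markov property, $x_{\tau_{j+1}}$ is settled and (16) holds, except with probability $C\rho_j$.

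Thus the construction, started at a settled point, ever fails with probability at most $C\rho_0\sum_j0.95^j$. This is at most $1/2$ when $\rho_0$ is small.

Let $\Omega$ be the event that the construction never fails when started at some time $\tau_0$. By Lemma 5 (if needed), Lemma 4 and the last paragraph,

$$\mathrm{Prob}[\Omega\mid x_0,\dots,x_k]\ge c$$

whenever $\Delta_k$ is positive and small enough. Almost surely, this is the case for all large $k$. By Lévy's zero–one law [13], the left-hand side converges almost surely to the indicator of $\Omega$. Hence $\mathrm{Prob}[\Omega]=1$. ∎

### 4.3 Iteration complexity

**Theorem 2.** *Under Assumptions 1 and 2, for every $x_0\in\mathcal C\setminus\{x^*\}$ and $\theta>0$, Algorithm 1 satisfies*

$$\limsup_{\varepsilon\to0}\ \mathrm{Prob}\Big[\min_{k\le\theta\varepsilon^{-q}}\|x_k-x^*\|\le\varepsilon\Big]\le C\theta,$$

*where $C$ does not depend on $x_0$ or $\theta$. Consequently, the expected number of iterations needed to reach $\|x_k-x^*\|\le\varepsilon$ is $\Theta(\varepsilon^{-q})$ as $\varepsilon\to0$. Moreover, $k^{1/q}r_k$ and $k^{2/q}\Delta_k$ are bounded, and bounded away from zero, in probability.*

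*Proof.* Let $\sigma$ be the first time at which the iterate is settled and $r_k\le32\varepsilon$. Let $\mathcal G_\varepsilon$ be the event that $\sigma<\infty$ and $r_k>8\varepsilon$ for all $k\le\sigma$.

Take the times from Proposition 6. Suppose that $\varepsilon$ is so small that $\rho_0>32\varepsilon$ and $\min_{k\le\tau_0}r_k>8\varepsilon$. If $j$ is the first index with $\rho_j\le32\varepsilon$, then $\sigma\le\tau_j$, and (16) gives $r_k>8\varepsilon$ for all $k\le\tau_j$. Hence $\mathrm{Prob}[\mathcal G_\varepsilon]\to1$ as $\varepsilon\to0$.

Put $K=\lfloor\theta\varepsilon^{-q}\rfloor$. On $\mathcal G_\varepsilon$, the inequality $\min_{k\le K}r_k\le\varepsilon$ forces the $K$ steps after time $\sigma$ to have total length at least $7\varepsilon$. Since $\Delta_\sigma\le C\varepsilon^2$, Proposition 5 and Markov's inequality bound the probability of this by

$$\frac{C(\varepsilon^2+K\varepsilon^{q+1})}{7\varepsilon}\le C(\varepsilon+\theta).$$

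This proves the first claim. The remaining lower bounds follow from it and from $\Delta\ge\frac\mu2r^2$. The upper bounds follow from Theorem 1, Markov's inequality and the monotonicity of $\Delta_k$. ∎

**Remark 2.** The same exponent governs the KKT measure of [1], applied to the list of inequalities $v^\top x\le1$.

If $r(x)\le\varepsilon$, the multipliers $\lambda_v$ make $x$ an $(O(\varepsilon),0,O(\varepsilon))$-KKT point.

Conversely, let $(x,\eta)$ be an $(\varepsilon,\varepsilon,\varepsilon)$-KKT pair with $\varepsilon$ small. Setting negative multipliers to zero changes the residual by at most $C\varepsilon$. Convexity then gives $H\le\Delta\le C\varepsilon$. So $x$ is near $x^*$, and $\eta_v\le C\varepsilon$ for $v\notin V^*$. Hence $\|\Pi_T\nabla f(x)\|\le C\varepsilon$. With $y=\Pi_T(x-x^*)$, the point $x^*+y$ is feasible and lies within $C\varepsilon$ of $x$. Therefore

$$\tfrac\mu2\|y\|^2\le\nabla f(x^*+y)^\top y\le C\varepsilon\|y\|,$$

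and $r(x)\le C\varepsilon$.

Thus Algorithm 1 needs $\Theta(\varepsilon^{-q})$ iterations in expectation to reach such a point. The order $\varepsilon^{-2}$ fails on every instance covered by our assumptions with $p+d\ge5$.

### 4.4 Other sketches, directions and step sizes

We first show that sketches with a guaranteed embedding property can be trapped.

**Proposition 7.** *Run Algorithm 1 from a local point with arbitrary nonzero matrices $M_k$. Suppose that, for some $\gamma>0$ and all $k$,*

$$\|M_k^\top y\|\ge\gamma\|M_k\|\|y\|\qquad\text{for all }y\in\operatorname{span}(v(x_k),\nabla f(x_k)).$$

*Then the path has total length at most $C\Delta_0/\gamma$. If $r_0>C\Delta_0/\gamma$, the iterates converge to a point that is not optimal.*

*Proof.* For direction (2), (5) and Lemma 2 give

$$-b^\top\hat z\ge\tfrac23\|b\|\sin\vartheta=\tfrac23\operatorname{dist}(b,\mathbb Ra)\ge c\gamma\|M_k\|.$$

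For direction (3), $-b^\top\hat z>\varepsilon_2\|a\|\ge c\gamma\|M_k\|$. In both cases $-\nabla f(x)^\top\xi\ge c\gamma\|\xi\|$. Now sum (6) over the iterations. ∎

The condition $r_0>C\Delta_0/\gamma$ is open. It holds at all points other than $x^*$ of the face $\{x\in\mathcal C\mid H(x)=0\}$ that are close to $x^*$, because $\Delta\le\frac L2r^2$ there. The deterministic version is the case $M_k=I$, $\gamma=1$.

**Proposition 8.** *Consider any method that produces feasible iterates with nonincreasing objective values by $x_{k+1}=x_k+\alpha_kM_kz_k$, with $M_k$ as in Algorithm 1. Suppose that $z_k\in\operatorname{span}(M_k^\top v(x_k),M_k^\top\nabla f(x_k))$ is a function of these two vectors and of the past. The scalar $\alpha_k$ is arbitrary. If $x_0$ is local and $H(x_0)=0$, then*

$$\mathrm{Prob}[x_0=x_1=\dots=x_K]\ge1-CKr_0^q .$$

*Proof.* Apply Proposition 4, conditionally on the past, with $H=0$ and $\tau\to0$. Each iteration leaves $x_0$ with probability at most $Cr_0^q$. ∎

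Taking $r_0=2\varepsilon$ shows that every such method needs $\Omega(\varepsilon^{-q})$ iterations from some initial point. The bound in Theorem 1 is uniform in $x_0$, so Algorithm 1 is worst-case optimal in this class up to a constant factor.

## 5 Conclusion

We determined how far the guarantee of [1] extends to one non-smooth polyhedral constraint, for RSG-NC with a descent safeguard and under Assumptions 1 and 2. Gaussian sketches do prevent the trapping that affects the deterministic version. The iteration count, however, is $\Theta(\varepsilon^{-(p+d-2)})$, so both a sparser solution and a larger subspace make the rate worse. In the worst case, retuning the direction or the descent step size cannot lower this exponent.

The results are asymptotic and concern convex objectives, so they do not describe the finite neural-network runs in [1]. We have not treated the borderline case $(p,d)=(1,2)$, the line search without the safeguard, several non-smooth constraints at once, or non-polyhedral constraints such as the nuclear norm ball.
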